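# Interior-Point Trajectories with Low-Rank Weights for the Semidefinite Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of the Alizadeh-Haeberly-Overton trajectories $XY+YX=2\theta W$ assumes a positive definite $n\times n$ weight $W$. This paper asks how small the rank of $W\succeq O$ can be. For every solvable monotone semidefinite linear complementarity problem, every weight of rank at least two and a generic infeasible starting point, the trajectory stays positive definite and converges to a solution. Rank one does not always keep it positive definite. From such a starting point, a predictor-corrector algorithm with restarts converges globally. It converges quadratically under strict complementarity if the weight is also generic. No polynomial iteration bound is claimed.

On the feasible trajectory of a strictly feasible semidefinite program with $m$ constraints, a generic weight of rank about $2\sqrt{2m}$ keeps $Y$ positive definite. Under a nondegeneracy condition the worst-case rank needed is about $\sqrt{2m}$, and we determine it to within one. For a Gaussian weight of rank $\Theta(\sqrt m)$, with high probability every $X$ on the feasible trajectory has only $O(\sqrt m\log^2(n/\epsilon))$ eigenvalues above $\epsilon\|X\|$.

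**Key words** Semidefinite Linear Complementarity Problem, Semidefinite Programming, Weighted Trajectory, Predictor-Corrector Algorithm, Lyapunov Equation, Barvinok-Pataki Bound

## 1. Introduction.

The AHO search direction of Alizadeh, Haeberly and Overton [1] is obtained by linearizing the matrix $XY+YX$. Kojima, Shida and Shindoh [11] based an infeasible predictor-corrector algorithm on it, with iterates confined to the region $XY+YX\succ O$. Lu and Monteiro [12] later corrected the proof of quadratic convergence after a small change of the algorithm.

That region is filled by the weighted trajectories $XY+YX=2\theta W$ with $W\succ O$. Their existence and uniqueness are due to Monteiro and Pang [15]. Preiß and Stoer [18] and Lu and Monteiro [13] proved analyticity at $\theta=0$ under strict complementarity. Mohammad-Nezhad, Sampourmahani and Terlaky [14] recently obtained an analytic reparametrization without that condition. All these results on trajectories require $W\succ O$. For singular weights there are existence theorems [7, 15], but they provide only positive semidefinite solutions.

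Our starting point is a remark preceding Corollary 3.2 of [11]. It notes that the hypothesis used there is a little stronger than that of [19], where the AHO direction is shown to exist if $X\succ O$, $Y\succ O$ and $XY+YX\succeq O$. For commuting matrices, and hence in linear programming, the two hypotheses coincide, because a zero weight forces a zero variable. In general they differ by the positive definite pairs with singular $XY+YX$. *Can a whole trajectory run through such pairs, and how small can the rank of its weight be?* To our knowledge this question has not been considered.

Let $\mathcal S$ be the space of $n\times n$ real symmetric matrices, where $n\ge2$. It has dimension $d=n(n+1)/2$ and inner product $X\bullet Y=\mathrm{Tr}\,X^TY$. We write $\mathcal S_+$ for the positive semidefinite cone, $\|X\|$ for the spectral norm, $\|X\|_F$ for the Frobenius norm, and $X\circ Y=(XY+YX)/2$. Let $\mathcal F\subset\mathcal S\times\mathcal S$ be a $d$-dimensional affine subspace whose direction space $\mathcal F_0$ is monotone:
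$$U\bullet V\ge0\quad\text{for every }(U,V)\in\mathcal F_0 .$$
The monotone SDLCP (semidefinite linear complementarity problem) is:
$$\text{find }(X,Y)\in\mathcal F\cap(\mathcal S_+\times\mathcal S_+)\text{ with }X\bullet Y=0. \tag{1}$$
It includes the primal-dual pair of SDPs (semidefinite programs).

We answer the question for two kinds of trajectories.

For infeasible trajectories of a solvable problem, with a generic starting point, the answer is **two**, whatever $n$ is. These trajectories support an algorithm whose iterates are positive definite and have $XY+YX$ of rank two.

For feasible trajectories of a strictly feasible SDP with $m$ constraints, there is no starting point to perturb. The worst-case rank that a generic weight needs to keep $Y$ positive definite is then of order $\sqrt m$, as in the bound of Barvinok [2] and Pataki [16] for extreme points. A random weight of such a rank also makes the *whole* primal trajectory approximately of rank $\sqrt m$, up to logarithmic factors. A similar threshold governs the nonconvex Burer-Monteiro method for generic cost matrices [5], and the dimension count of [5] is a model for ours. Here the cost is arbitrary and only the weight is generic.

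Section 2 presents the infeasible trajectories and the algorithm. Section 3 collects lemmas, and Section 4 proves the theorems of Section 2. Section 5 treats local convergence. Section 6, which needs only Section 3, treats feasible trajectories.

## 2. Trajectories and a Predictor-Corrector Algorithm.

Fix an affine map $\rho$ from $\mathcal S\times\mathcal S$ onto $\mathbb R^d$ with $\rho^{-1}(0)=\mathcal F$, and let $\rho_0$ be its linear part. For $W\in\mathcal S_+$ and $D\in\mathcal S$, put
$$\Gamma(W)=\{(X,Y)\in\mathcal S_+\times\mathcal S_+:X\circ Y=W\},$$
$$z(W,D)=(S+D,\ S-D),\qquad S=(W+D^2)^{1/2}.$$
By Lemma 3.1 below, $D\mapsto z(W,D)$ parametrizes $\Gamma(W)$. For $W$ a multiple of $I$, this formula underlies the smoothing methods of [6, 10].

We call a pair $(X,Y)$ *interior* if $X\succ O$ and $Y\succ O$. We call it *regular* if $(U,V)\mapsto X\circ V+U\circ Y$ is injective on $\mathcal F_0$, that is, if the AHO systems at $(X,Y)$ are uniquely solvable.

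A property holds *generically* if it holds outside a semialgebraic set of smaller dimension. It then holds with probability one under any distribution with a density. We use the following standard facts about semialgebraic sets and maps [4]:

- Dimension is preserved by closure and by injective maps, and no map increases it.
- If all nonempty fibers of a map have dimension $f$ (at most $f$), the dimension of the domain equals (is at most) that of the image plus $f$.
- Every set is a finite union of smooth manifolds.
- The critical values of a smooth map form a set of smaller dimension than the target.
- A bounded curve has one-sided limits.

Choose $D^0\in\mathcal S$, and put $z^0=(X^0,Y^0)=z(W,D^0)$ and $r^0=\rho(z^0)$. As in [11], we reduce infeasibility and complementarity at the same rate:
$$(X,Y)\in\Gamma(\theta W),\qquad \rho(X,Y)=\theta r^0. \tag{2}$$

**Theorem 2.1.** *(Trajectory Theorem) Suppose that the SDLCP (1) has a solution. Let $W\in\mathcal S_+$ have rank $k\ge1$. For generic $D^0$, the pair $z^0$ is interior and the following hold.*

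(i) *For every $\theta\in(0,1]$, the system (2) has a unique solution $z(\theta)$. It is regular, depends analytically on $\theta$, and converges to a solution of (1) as $\theta\to0$.*

(ii) *If $k\ge2$, then $z(\theta)$ is interior for every $\theta\in(0,1]$.*

(iii) *If $k=1$, then $z(\theta)$ is interior for all but finitely many $\theta$.*

*For every $W$ of rank one there is a solvable monotone SDLCP for which the exceptions in (iii) occur on a nonempty open set of $D^0$.*

The next algorithm takes AHO steps and uses $z(\cdot,\cdot)$ to restore the equation $X\circ Y=\theta W$ after each of them.

**Algorithm 2.2.**

Step 0: Choose $\epsilon\in[0,1)$, $W\in\mathcal S_+$ and $D^0$ such that $z^0$ is interior. Let $\gamma=1$.

Step 1: Let $(\theta,D)=(1,D^0)$.

Step 2: (Predictor Step) With $(X,Y)=z(\theta W,D)$, solve
$$X\circ dY+dX\circ Y=-X\circ Y,\qquad \rho(X+dX,Y+dY)=0 .$$
Define $\theta^+\in(0,\theta)$ by $(\theta-\theta^+)^2=\gamma\theta^+$. Let
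$$D_c=D+(1-\theta^+/\theta)(dX-dY)/2,\qquad (X_c,Y_c)=z(\theta^+W,D_c).$$
If $(X_c,Y_c)$ is not interior, go to Step 5.

Step 3: (Corrector Step) Solve
$$X_c\circ dY_c+dX_c\circ Y_c=O,\qquad \rho(X_c+dX_c,Y_c+dY_c)=\theta^+r^0 .$$
Let $D^+=D_c+(dX_c-dY_c)/2$ and $z^+=z(\theta^+W,D^+)$. If $z^+$ is not interior, or if $\|\rho(z^+)-\theta^+r^0\|>\gamma\theta^+$, go to Step 5.

Step 4: Accept $z^+$. If $\theta^+\le\epsilon$, stop. Otherwise replace $(\theta,D)$ by $(\theta^+,D^+)$ and go to Step 2.

Step 5: (Restart) Halve $\gamma$ and go to Step 1.

Both linear systems are uniquely solvable by Lemma 3.2. Every accepted iterate, with its parameter $\theta$, satisfies
$$X\succ O,\quad Y\succ O,\quad X\circ Y=\theta W,\quad \|\rho(X,Y)\|\le(1+\|r^0\|)\theta .$$
Thus $\theta$ bounds both the gap $X\bullet Y=\theta\,\mathrm{Tr}\,W$ and the infeasibility.

**Theorem 2.3.** *(Global Convergence Theorem) Suppose that the SDLCP (1) has a solution and that $\mathrm{rank}\,W\ge2$. For generic $D^0$ and every $\epsilon\in(0,1)$, Algorithm 2.2 stops after finitely many steps.*

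## 3. Lemmas.

A zero of a nonnegative quadratic form lies in the kernel of that form. Monotonicity therefore gives
$$U\bullet V'+U'\bullet V=0\quad\text{if }(U,V),(U',V')\in\mathcal F_0\text{ and }U\bullet V=0. \tag{3}$$

Given $W$, let $\Sigma_j$ ($j\ge1$) be the set of $D\in\mathcal S$ that have a $j$-dimensional invariant subspace inside $\ker W$. Let $\Sigma_*$ be the set of $D$ with $\ker D\cap\ker W\neq\{0\}$. These sets depend only on $\ker W$. Part (iii) of the next lemma is a form of the Hautus test for controllability.

**Lemma 3.1.** *Let $W\in\mathcal S_+$ have rank $k$.*

(i) *The map $D\mapsto z(W,D)$ is a bijection from $\mathcal S$ onto $\Gamma(W)$, with inverse $(X,Y)\mapsto(X-Y)/2$.*

(ii) *If $(X,Y)\in\Gamma(W)$, then $\ker Y$ is contained in $\ker W$ and is invariant under $X$. The same holds with $X$ and $Y$ exchanged.*

(iii) *The pair $(X,Y)=z(W,D)$ is interior if and only if $D\notin\Sigma_1$. Also, $X+Y\succ O$ if and only if $D\notin\Sigma_*$.*

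(iv) *$\dim\Sigma_j\le d-jk$ and $\dim\Sigma_*\le d-k-1$.*

*Proof:* (i) We have $(S+D)\circ(S-D)=S^2-D^2$. Operator monotonicity of the square root gives $(W+D^2)^{1/2}\succeq(D^2)^{1/2}\succeq\pm D$. Conversely, if $(X,Y)\in\Gamma(W)$ and $D=(X-Y)/2$, then $(X+Y)/2$ is a positive semidefinite square root of $W+D^2$.

(ii) If $Yu=0$, then $u^TWu=0$. Hence $0=2Wu=YXu$.

(iii) By (ii), $\ker X+\ker Y$ is a $D$-invariant subspace of $\ker W$. If it is nonzero, it contains an eigenvector of $D$. Conversely, $Du=\lambda u$ and $Wu=0$ imply $Su=|\lambda|u$, so $Xu=0$ or $Yu=0$. The last statement follows from $(X+Y)^2=4(W+D^2)$.

(iv) The $j$-dimensional subspaces of $\ker W$, if there are any, form a set of dimension $j(n-k-j)$. The matrices leaving one of them invariant form a space of dimension $d-j(n-j)$. The sum is $d-jk$. For $\Sigma_*$ the two numbers are $n-k-1$ and $d-n$. ∎

For $Y\in\mathcal S_+$ and $W\in\mathcal S$ with $\ker Y\subset\ker W$, let
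$$L_Y(W)=2\int_0^\infty e^{-tY}We^{-tY}\,dt .$$
This is the unique symmetric solution of the Lyapunov equation $X\circ Y=W$ that vanishes on $\ker Y$. In particular it is semialgebraic in $(Y,W)$. For $W\succeq O$, Lemma 3.1 (ii) gives
$$\Gamma(W)=\{(L_Y(W)+Q,\ Y):\ Y,Q\in\mathcal S_+,\ \ker Y\subset\ker W,\ YQ=O\}. \tag{4}$$

The proof of the next lemma is a two-point version of the Kronecker product computation in Lemma 3.1 of [11].

**Lemma 3.2.** *Let $W\in\mathcal S_+$ and $(X,Y)\in\Gamma(W)$.*

(i) *If $(X+U,Y+V)\in\Gamma(W)$, then $U\bullet V\le0$, and equality implies $XV=YU=O$. Moreover, $z(W,\cdot)$ is Lipschitz with a constant independent of $W$.*

(ii) *Suppose that $Y\succ O$, $(U,V)\in\mathcal F_0$ and $X\circ V+U\circ Y=O$. Then $U=O$ and $XV=O$. The same holds with the two components exchanged. In particular, interior pairs in $\Gamma(W)$ are regular.*

*Proof:* Let $(X',Y')\in\Gamma(W)$. On the space of all $n\times n$ matrices consider the self-adjoint operators
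$$\mathcal M(Z)=XZ+ZX',\qquad \mathcal N(Z)=YZ+ZY'.$$
Suppose that $U,V\in\mathcal S$ and $Z$ satisfy
$$\mathcal M(V)+\mathcal N(U)=O,\qquad V=\mathcal N(Z). \tag{5}$$
Then $U\bullet V=\mathcal N(U)\bullet Z=-\mathcal M(Z)\bullet\mathcal N(Z)$. Expanding, we get
$$-U\bullet V=\|W^{1/2}Z\|_F^2+\|ZW^{1/2}\|_F^2+\|X^{1/2}ZY'^{1/2}\|_F^2+\|Y^{1/2}ZX'^{1/2}\|_F^2 .$$
So $U\bullet V\le0$. In the case of equality, $WZ=XZY'=YZX'=O$. Then $XV=XYZ=-YXZ$. The first of these expressions gives $XVX'=O$ and the second gives $XVY'=O$. Hence
$$XV(X'+Y')=O. \tag{6}$$

For (ii), take $(X',Y')=(X,Y)$. Then $\mathcal N$ is invertible, so (5) holds for some $Z$. Monotonicity forces $U\bullet V=0$, and (6) gives $XV=O$. Then $U\circ Y=O$, so $U=O$.

For (i), take $(X',Y')=(X+U,Y+V)$. We have $\mathcal M(V)+\mathcal N(U)=2X'\circ Y'-2X\circ Y=O$. The matrix $V=Y'-Y$ is orthogonal to $\ker\mathcal N=\{Z:YZ=ZY'=O\}$, so it lies in the range of $\mathcal N$. Thus (5) holds and $U\bullet V\le0$.

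Write the two pairs as $(S+D,S-D)$ and $(S'+D',S'-D')$. The inequality just proved reads
$$\|S'-S\|_F\le\|D'-D\|_F ,$$
which gives the Lipschitz property.

Suppose that equality holds. The matrix $(W+((D+D')/2)^2)^{1/2}$ lies within $\|S'-S\|_F/2$ of both $S$ and $S'$, so it is their midpoint. Hence the midpoint $(\bar X,\bar Y)$ of the two pairs belongs to $\Gamma(W)$. Applying (6) to it gives $XV(\bar X+\bar Y)=O$. Both $Y$ and $Y'$ vanish on $\ker(\bar X+\bar Y)$, so $V$ does too. Therefore $XV=O$, and $YU=O$ by symmetry. ∎

By Lemma 3.2 (i), a regular pair in $\Gamma(W)$ is the only pair in $\Gamma(W)$ with its value of $\rho$. The next lemma is known [15], and we include a short proof.

**Lemma 3.3.** *Suppose that $\mathcal F$ contains an interior pair $(\hat X,\hat Y)$. For every $W\in\mathcal S_+$, the set $\mathcal F\cap\Gamma(W)$ is nonempty, and its elements satisfy*
$$\hat X\bullet Y+X\bullet\hat Y\le\mathrm{Tr}\,W+\hat X\bullet\hat Y. \tag{7}$$

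*Proof:* The bound is the inequality $(X-\hat X)\bullet(Y-\hat Y)\ge0$.

Let $W\succ O$. Then all pairs in $\Gamma(W)$ are interior and regular. Consider the set of $t\in[0,1]$ for which $\mathcal F_0+(1-t)(I,W)+t(\hat X,\hat Y)$ meets $\Gamma(W)$. It contains $0$, and it is open by the implicit function theorem. It is closed by the bound (7) for these affine spaces. Hence it contains $1$.

For singular $W$, apply this to $W+\delta I$ and let $\delta\to0$, using (7). ∎

**Lemma 3.4.** *Let $\mathcal Y\subset\mathcal S$ be an affine subspace, and let $\Pi$ be the orthogonal projection onto its direction space. Then*
$$\dim\{(Y,\Pi Q):Y\in\mathcal Y\cap\mathcal S_+,\ Q\in\mathcal S_+,\ YQ=O\}\le\dim\mathcal Y .$$

*Proof:* Split $\mathcal Y\cap\mathcal S_+$ into finitely many manifolds. If $YQ=O$, then $Y$ minimizes the function $Y'\mapsto Y'\bullet Q$ on its manifold, so $\Pi Q$ is orthogonal to the tangent space at $Y$. Over a manifold of dimension $s$, the fibers therefore have dimension at most $\dim\mathcal Y-s$. ∎

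## 4. Proofs of Theorems 2.1 and 2.3.

Put $F(\theta,D)=\rho(z(\theta W,D))$, so that (2) becomes $F(\theta,D)=\theta r^0$. The function $F$ is analytic wherever $\theta W+D^2\succ O$, including such points with $\theta\le0$. At such a point, let $(X,Y)=z(\theta W,D)$. Then $\partial_DF$ maps $\Delta$ to $\rho_0(U,V)$, where $(U,V)$ is the unique solution of
$$X\circ V+U\circ Y=O,\qquad (U-V)/2=\Delta. \tag{8}$$
Thus $\partial_DF$ is invertible exactly when $(X,Y)$ is regular.

### 4.1. Proof of Theorem 2.1.

As in the probability-one homotopies of [8], we discard a small set $\mathcal E$ of initial residuals. Let $h(\theta,D)=F(\theta,D)/\theta$ on $(0,1]\times\mathcal S$.

If $k\ge2$, let $\mathcal E$ be the closure of $h((0,1]\times\Sigma_1)$. If $k=1$, let $\mathcal E$ be the closure of the union of

- the images under $h$ of $(0,1]\times\Sigma_*$ and of $(0,1]\times\Sigma_j$ for $j\ge2$, and
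- the set of points with infinitely many preimages in $(0,1]\times\Sigma_1$.

By Lemma 3.1 (iv), $\dim\mathcal E<d$ in both cases. Call $D^0$ *good* if $D^0\notin\Sigma_1$ and $r^0\notin\mathcal E$. By Lemma 3.2, $F(1,\cdot)$ is injective outside $\Sigma_1$. Hence a generic $D^0$ is good. Fix a good $D^0$.

Let $z^*$ solve (1). The pair $(\hat X,\hat Y)=(1-\theta)z^*+\theta z^0$ is interior and has residual $\theta r^0$. By Lemma 3.3, applied to $\rho^{-1}(\theta r^0)$, the system (2) is solvable. We have $\hat X\succeq\theta X^0$, $\hat Y\succeq\theta Y^0$ and $\hat X\bullet\hat Y=O(\theta)$. So (7) bounds the solutions uniformly in $\theta$.

If $k\ge2$, every solution is interior by the choice of $\mathcal E$, and hence regular.

If $k=1$, only finitely many solutions $(\theta,X,Y)$ are not interior. At each of them $X+Y\succ O$ and $\ker X+\ker Y$ is a line. So exactly one of the two matrices is singular, say $X$. If the pair were not regular, Lemma 3.2 (ii) would give $(O,V)\in\mathcal F_0$ with $V\neq O$ and $XV=O$. The pairs $(X,Y+tV)$ with $|t|$ small would then be infinitely many non-interior solutions, a contradiction.

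In both cases all solutions are regular, so the solution is unique for each $\theta$. It is analytic by the implicit function theorem. The bounded semialgebraic curve $z(\theta)$ has a limit as $\theta\to0$, and this limit solves (1). This proves (i), (ii) and (iii).

For the last assertion, let $W=gg^T$ and $\chi(X)=\det(g,Xg,\dots,X^{n-1}g)$. For $X\succ O$, the integral defining $L_X(W)$ is positive definite exactly when $\chi(X)\neq0$. Choose $A\succ O$ with $\chi(A)\ne0$, and let $\mathcal F=\{A\}\times\mathcal S$. Then $(A,O)$ solves (1).

The interior starting points with $\chi(X^0)\chi(A)<0$ form an open set. It is nonempty, because $\chi(PAP)=-\chi(A)$ for a reflection $P$ fixing $g$. For such a starting point, $X(\theta)=(1-\theta)A+\theta X^0$ and $Y(\theta)=\theta L_{X(\theta)}(W)$. The function $\chi(X(\theta))$ vanishes somewhere in $(0,1)$, and $Y(\theta)$ is singular there. ∎

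### 4.2. Proof of Theorem 2.3.

Let $D^0$ be good. The map $F(1,\cdot)$ is a local diffeomorphism outside the closed set $\Sigma_1$. Hence some closed ball $\Omega$ centered at $r^0$ consists of residuals of good starting points. For $(\theta,r)\in(0,1]\times\Omega$, the equation $F(\theta,D)=\theta r$ then has a unique solution $D(\theta,r)$. This solution is analytic in $(\theta,r)$ and gives an interior pair. Define
$$\phi(\theta,e)=F\big(\theta,\ D(\theta,r^0+e)-\partial_rD(\theta,r^0+e)\,e\big)-\theta r^0 .$$
Both $\phi$ and $\partial_e\phi$ vanish at $e=0$. Let $\Theta=[\epsilon/2,1]$. By compactness there are $C,c>0$ such that
$$\|\partial_\theta^2D(\theta,r)\|_F\le C,\qquad\|\phi(\theta,e)\|\le C\theta\|e\|^2\qquad(\theta\in\Theta,\ r\in\Omega,\ \|e\|\le c). \tag{9}$$

We show that no restart occurs once $\gamma$ is small enough. Consider an iterate $D=D(\theta,r)$ with $\theta>\epsilon$ and $\|r-r^0\|\le\gamma$. If $\gamma\le\epsilon/4$, then $\theta-\theta^+\le\sqrt{\gamma\theta}\le\theta/2$, so $\theta^+\in\Theta$.

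Differentiating $X\circ Y=\theta W$ and $\rho(X,Y)=\theta r$ in $\theta$ shows that the predictor direction satisfies $(dX-dY)/2=-\theta\,\partial_\theta D$. Hence $D_c=D+(\theta^+-\theta)\partial_\theta D$, and
$$\|D_c-D(\theta^+,r)\|_F\le C(\theta-\theta^+)^2=C\gamma\theta^+ .$$
By the Lipschitz property in Lemma 3.2, we have $F(\theta^+,D_c)=\theta^+(r^0+e)$ with $\|e\|\le C'\gamma$, where $C'$ is independent of $\gamma$ and of the iterate. For small $\gamma$, uniqueness gives $D_c=D(\theta^+,r^0+e)$. So $(X_c,Y_c)$ is interior.

Differentiating the same equations in $r$ shows that $D^+=D_c-\partial_rD(\theta^+,r^0+e)\,e$. Therefore, for small $\gamma$,
$$\|\rho(z^+)-\theta^+r^0\|=\|\phi(\theta^+,e)\|\le C(C'\gamma)^2\theta^+\le\gamma\theta^+ .$$
In particular $\rho(z^+)/\theta^+\in\Omega$. So $z^+$ is interior and is accepted, and the argument repeats.

There are thus finitely many restarts. Between restarts, each iteration that does not stop decreases $\theta$ by at least $\sqrt{\gamma\epsilon}$. Hence the algorithm stops. ∎

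## 5. Local Convergence.

We now take $\epsilon=0$. The solution of (1) need not be unique or nondegenerate.

**Theorem 5.1.** *(Local Convergence Theorem) Assume Condition 5.2 below. Let $2\le k\le n$ and $W=GG^T$. For generic $(G,D^0)\in\mathbb R^{n\times k}\times\mathcal S$, the following hold.*

(i) *The trajectory $z(\theta)$ extends analytically to $\theta=0$, and $z(0)$ is a strictly complementary solution.*

(ii) *Algorithm 2.2 with $\epsilon=0$ restarts finitely often. After the last restart, $\theta\to0$ and $\theta^+\le\theta^2/\gamma$ with a fixed $\gamma>0$.*

**Condition 5.2.** *(Strict Complementarity) Some solution $z^*=(X^*,Y^*)$ of (1) has $X^*+Y^*\succ O$.*

Choose an orthonormal basis in which $X^*=\mathrm{diag}(X_B^*,O)$ and $Y^*=\mathrm{diag}(O,Y_N^*)$, with $X_B^*\succ O$ and $Y_N^*\succ O$. The subscripts $B$ and $N$ denote the diagonal blocks of a matrix, and $J$ its upper right block. For $P=\mathrm{diag}(P_B,P_N)\in\mathcal S$, put
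$$\iota(P)=\big(\mathrm{diag}(P_B,O),\ \mathrm{diag}(O,P_N)\big),\qquad D_P=\tfrac12\mathrm{diag}(P_B,-P_N).$$
Let $\mathcal P=\{P:\iota(P)\in\mathcal F_0\}$, $\mathcal K=\{D_P:P\in\mathcal P\}$ and $P^*=X^*+Y^*$. Let $\mathcal P^\circ$ be the set of positive definite matrices in $P^*+\mathcal P$. For $P\in\mathcal P^\circ$, the pair $z(O,D_P)=\iota(P)$ is a strictly complementary solution. Thus $F$ is analytic near $(0,D_P)$ and $F(0,D_P)=0$.

In this section $\Pi$ is the orthogonal projection onto $\mathcal P$. The linear map $(X,Y)\mapsto\Pi\,\mathrm{diag}(Y_B,X_N)$ vanishes on $\mathcal F_0$ by (3), and it vanishes at $z^*$. Hence there is a linear map $\ell$ from $\mathbb R^d$ onto $\mathcal P$ with
$$\ell\rho(X,Y)=\ell\rho_0(X,Y)=\Pi\,\mathrm{diag}(Y_B,X_N).$$

**Lemma 5.3.** *Let $P\in\mathcal P^\circ$. Then $\partial_DF(0,D_P)$ has kernel $\mathcal K$ and range $\ker\ell$. Moreover, $\ell\,\partial_\theta F(0,D_P)=\Pi L_P(W)$.*

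*Proof:* At $\iota(P)$, the first equation of (8) says that
$$V_B=O,\qquad U_N=O,\qquad P_BV_J+U_JP_N=O .$$
So the range of $\partial_DF$ lies in $\ker\ell$. As in Lemma 5.6 of [11], these equations give
$$U\bullet V=-2\|P_B^{-1/2}U_JP_N^{1/2}\|_F^2 .$$
If $(U,V)\in\mathcal F_0$, monotonicity forces $U_J=V_J=O$, so $(U,V)\in\iota(\mathcal P)$. Conversely, every pair in $\iota(\mathcal P)$ satisfies the three equations. The kernel is therefore $\mathcal K$, and the range is $\ker\ell$ by dimension.

The derivative $(\dot X,\dot Y)$ of $z(\theta W,D_P)$ at $\theta=0$ satisfies $P_B\circ\dot Y_B=W_B$ and $\dot X_N\circ P_N=W_N$. Hence $\dot Y_B$ and $\dot X_N$ are the diagonal blocks of $L_P(W)$. Since $\Pi$ ignores the off-diagonal blocks, the last formula follows. ∎

**Lemma 5.4.** *For generic $(G,D^0)$, the map $\mathcal P^\circ\to\mathcal P$, $P\mapsto\Pi L_P(W)$, takes the value $\ell r^0$ at a point where its derivative is invertible.*

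*Proof:* We may assume that $z^0$ is interior. The affine space
$$\{(M,P):\Pi M=\ell r^0,\ P\in P^*+\mathcal P\}$$
is monotone, has dimension $d$, and contains the interior pair $(\mathrm{diag}(Y_B^0,X_N^0),P^*)$. By Lemma 3.3 and (4), there are $P,Q\in\mathcal S_+$ with
$$P\in P^*+\mathcal P,\qquad PQ=O,\qquad \mathrm{range}\,G\subset\mathrm{range}\,P,\qquad \ell r^0=\Pi L_P(GG^T)+\Pi Q .$$

By Lemma 3.4, the triples $(P,\Pi Q,G)$ that satisfy the first three conditions with $P$ singular form a set of dimension at most $\dim\mathcal P+(n-1)k$. The pairs $(G,\ell r^0)$ that they produce thus form a set of smaller dimension than $\mathbb R^{n\times k}\times\mathcal P$. The same is true of the pairs $(G,b)$ in which $b$ is a critical value of the map in the lemma.

The map $\ell$ is surjective, and $(G,D^0)\mapsto(G,r^0)$ is injective on interior starting points. So a generic $(G,D^0)$ avoids both sets. ∎

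*Proof of Theorem 5.1:* A generic $(G,D^0)$ has $\mathrm{rank}\,G=k$, has $D^0$ good, and satisfies the conclusion of Lemma 5.4. For $P\in\mathcal P^\circ$ and $Z\in\mathcal K^\perp$, define
$$H(\theta,P,Z)=F(\theta,D_P+\theta Z)/\theta .$$
The numerator vanishes at $\theta=0$. So $H$ extends analytically there, with
$$H(0,P,Z)=\partial_\theta F(0,D_P)+\partial_DF(0,D_P)Z,\qquad \ell H(0,P,Z)=\Pi L_P(W).$$

Take $P$ from Lemma 5.4. By Lemma 5.3 there is a $Z$ with $H(0,P,Z)=r^0$. The derivative of $H$ in $(P,Z)$ is invertible at this point. Indeed, for a vector in its kernel, applying $\ell$ shows that the $P$-component vanishes, and then the $Z$-component vanishes by Lemma 5.3.

The implicit function theorem gives analytic solutions $P(\theta,r)$ and $Z(\theta,r)$ of $H=r$ near $(0,r^0)$. For $\theta>0$, uniqueness gives
$$D(\theta,r)=D_{P(\theta,r)}+\theta Z(\theta,r).$$
After shrinking $\Omega$, the function $D(\theta,r)$ is therefore analytic near $[0,1]\times\Omega$, and $z(0)=\iota(P)$. This proves (i).

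For (ii), we check (9) with $\Theta=[0,1]$. The first bound follows from compactness. For the second, note that $D(0,\cdot)$ takes its values in the affine space $D_{P^*}+\mathcal K$. For small $e$, the matrix argument of $F$ in $\phi(0,e)$ is thus $D_{P'}$ for some $P'\in\mathcal P^\circ$, and so $\phi(0,e)=0$. Hence $\phi/\theta$ is analytic near $[0,1]\times\{0\}$ and vanishes to second order at $e=0$. This gives the second bound.

The argument of Section 4.2 now excludes restarts for small $\gamma$, the condition $\theta^+\in\Theta$ being automatic. After the last restart, the relation $(\theta-\theta^+)^2=\gamma\theta^+$ forces $\theta\to0$ and gives $\theta^+\le\theta^2/\gamma$. ∎

## 6. Feasible Trajectories.

In this section we assume that $\mathcal F$ contains an interior pair. For $G\in\mathbb R^{n\times k}$ with $1\le k\le n$, we study the system
$$(X,Y)\in\mathcal F\cap\Gamma(\mu GG^T),\qquad\mu>0. \tag{10}$$
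It is solvable by Lemma 3.3.

Let $\mathcal Y=\{Y:(X,Y)\in\mathcal F\text{ for some }X\}$. Let $\mathcal A$ be its direction space, let $m=\dim\mathcal A$, and let $\Pi$ now be the orthogonal projection onto $\mathcal A$. For an SDP with $m$ independent constraints $A_i\bullet X=b_i$, the space $\mathcal A$ is the span of the $A_i$. By (3) and a comparison of dimensions,
$$(U,O)\in\mathcal F_0\iff\Pi U=O. \tag{11}$$

One of the statements below uses the following condition.

**Condition 6.1.** *(Nondegeneracy) If $(X,Y)\in\mathcal F\cap(\mathcal S_+\times\mathcal S_+)$, $V\in\mathcal A$ and $XV=O$, then $V=O$.*

For an SDP this is the linear independence assumption of [5], imposed at all ranks. It holds for the max-cut relaxation with any cost.

Write $t_l=l(l+1)/2$. Let $k_*$ be the least positive integer with $t_{k_*}>m+1$, so that $k_*<\sqrt{2m+2}+1$.

**Theorem 6.2.** *(Rank Threshold Theorem)*

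(i) *Suppose that $k\ge2k_*$, or that $k\ge k_*$ and Condition 6.1 holds. For generic $G$ and every $\mu>0$, the system (10) has a unique solution, and*
$$Y(\mu)\succ O,\qquad X(\mu)=\mu L_{Y(\mu)}(GG^T).$$
*This solution is regular, depends analytically on $\mu$, and converges to a solution of (1) as $\mu\to0$.*

(ii) *For all $n>k\ge1$ there is a strictly feasible SDP with $m=t_{k+1}-1$ that satisfies Condition 6.1 and has the following property. For a nonempty open set of $G$, the system (10) has a solution with singular $Y$ at some $\mu$.*

Under Condition 6.1, the least rank that works for all problems with at most $m$ constraints is therefore $k_*$ or $k_*-1$. Part (i) does not assert that $X(\mu)\succ O$. In fact $X(\mu)$ tends to be close to a matrix of low rank.

**Theorem 6.3.** *(Numerical Rank Theorem) Let $G$ have independent standard normal entries. With probability at least $1-n^{-m-1}-e^{-n^2/2}$, the following holds simultaneously for all $\mu>0$, all solutions of (10) and all $\epsilon\in(0,1)$. The number of eigenvalues of $X$ greater than $\epsilon\|X\|$ is at most*
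$$\frac{3(m+1)}{k}+k\left\lceil\log_4\frac{2\cdot10^4\,n^9}{\epsilon}\right\rceil\left\lceil\log_9\frac2\epsilon\right\rceil .$$

For $k=\Theta(\sqrt m)$ the bound is $O(\sqrt m\log^2(n/\epsilon))$. It involves neither $\mu$ nor any condition number of the data. The central trajectory has no such property: with the single constraint $\mathrm{Tr}\,X=1$ and the cost $I$, it has $X=I/n$ throughout. The example $\mathcal F=\{I\}\times\mathcal S$, where $m=t_n$, shows that the order $\sqrt m$ cannot be lowered in general.

The proofs rest on three lemmas.

**Lemma 6.4.** *If $t_l\ge m$, then for generic $G\in\mathbb R^{n\times l}$ no nonzero $V\in\mathcal A$ satisfies $VG=O$.*

*Proof:* The linear map $V\mapsto VG$ on $\mathcal A$ has its maximal rank for generic $G$. Suppose that at such a $G$ we have $VG=O$ with $V\ne O$. Choose $u$ with $u^TVu\neq0$, and let $h\in\mathbb R^l$. The rank is constant near $G$, so there is a smooth curve $V(t)\in\mathcal A$ with $V(0)=V$ and $V(t)(G+tuh^T)=O$. Differentiating twice at $t=0$, we obtain
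$$\dot VG=-Vuh^T,\qquad\ddot VG=-2\dot Vuh^T,\qquad G^T\ddot VG=2(u^TVu)\,hh^T .$$
Thus $V'\mapsto G^TV'G$ maps $\mathcal A$ onto the $l\times l$ symmetric matrices. It has $V$ in its kernel, so $m>t_l$, a contradiction. ∎

The next lemma is the main step. A weight with singular $Y$ can usually be moved to a weight of lower rank without changing $Y$. Counting the ways to move back shows that such weights are rare.

Let $\mathcal W_l$ be the set of positive semidefinite matrices of rank $l$. Its dimension is $d_l=l(n-l)+t_l$.

**Lemma 6.5.** *Let $W_0\in\mathcal S_+$. Suppose that, for every $W\in\mathcal S_+$, all pairs in $\mathcal F\cap\Gamma(W_0+W)$ have the same second component $Y(W)$. Let $c_l$ be the codimension in $\mathcal W_l$ of*
$$\mathcal Z_l=\{W\in\mathcal W_l:Y(W)\text{ is singular}\},$$
*with $c_l=\infty$ if this set is empty. Then $c_l\ge1$ if $t_l+l>m$, and $c_l\ge2$ if $t_l>m+1$.*

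*Proof:* Let $W\in\mathcal Z_l$, $Y=Y(W)$ and $R=\mathrm{range}\,W$. By (4), $\mathrm{range}\,Y$ contains $R$ and $\mathrm{range}\,W_0$, and the solutions have the form $(L_Y(W_0+W)+Q,\,Y)$. Define
$$\mathcal D(Y,R)=\{\Delta\in\mathcal S:\mathrm{range}\,\Delta\subset R,\ \Pi L_Y(\Delta)=O\}.$$
Its dimension $f$ is at least $t_l-m$. Let $\mathcal Z_{l,f}$ be the part of $\mathcal Z_l$ with a given value of $f$. We estimate each nonempty part.

*Case $f=0$.* The triple $(Y,\Pi Q,R)$ determines $W$, since by (11) two weights with the same triple differ by an element of $\mathcal D(Y,R)$. The pairs $(Y,\Pi Q)$ form a set of dimension at most $m$ by Lemma 3.4. The subspace $R$ lies in $\mathrm{range}\,Y$, whose dimension is at most $n-1$. Hence $\dim\mathcal Z_{l,0}\le m+l(n-1-l)$, that is,
$$d_l-\dim\mathcal Z_{l,0}\ge t_l+l-m. \tag{12}$$

*Case $f\ge1$.* The set $\Phi(W)=(W+\mathcal D(Y,R))\cap\mathcal S_+$ is closed and convex and contains no line. It has dimension $f$, because $W$ is positive definite on $R$. Its relative boundary is therefore nonempty, has dimension $f-1$, and consists of matrices of rank less than $l$.

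For $W'\in\Phi(W)$, the pair $(L_Y(W_0+W')+Q,\,Y)$ lies in $\mathcal F\cap\Gamma(W_0+W')$ by (4) and (11). Thus $Y(W')=Y$.

The pairs $(W,W')$, with $W\in\mathcal Z_{l,f}$ and $W'$ in the relative boundary of $\Phi(W)$, form a set of dimension $\dim\mathcal Z_{l,f}+f-1$. For some $p\ge1$, the pairs with $\mathrm{rank}\,W'=l-p$ already have this dimension. We count these pairs in the opposite order.

- The matrix $W'$ lies in $\mathcal Z_{l-p}$, and it determines $Y$.
- The subspace $R$ lies between $\mathrm{range}\,W'$ and $\mathrm{range}\,Y$. This leaves at most $p(n-1-l)$ dimensions.
- The matrix $W$ lies in $W'+\mathcal D(Y,R)$. This leaves at most $f$ dimensions.

It follows that $\dim\mathcal Z_{l,f}\le\dim\mathcal Z_{l-p}+p(n-1-l)+1$. Since $d_l-d_{l-p}=p(n-l)+t_p$, we obtain
$$d_l-\dim\mathcal Z_{l,f}\ge c_{l-p}+t_p+p-1\ge c_{l-p}+p. \tag{13}$$

The first assertion follows from (12) and (13). Now let $t_l>m+1$. Then only the case $f\ge1$ occurs. Also $t_{l-1}+(l-1)=t_l-1>m$, so $c_{l-1}\ge1$. The right-hand side of (13) is thus at least $2$ for every $p\ge1$. ∎

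For the last lemma we use Warren's bound in the following form ([9], Corollary 2.1). If $s\ge\nu$, then $s$ real polynomials of degree at most $n$ in $\nu$ variables realize at most $(8ens/\nu)^\nu$ sign vectors in $\{-,0,+\}^s$.

**Lemma 6.6.** *Let $j=\lceil3(m+1)/k\rceil\le n$ and $\delta=1/(100n^3)$. Let $\mathcal V$ be the set of positive semidefinite matrices in the linear span of $\mathcal Y$ that have at least $j$ eigenvalues in $[0,1]$. For $G$ as in Theorem 6.3, with probability at least $1-n^{-m-1}-e^{-n^2/2}$,*
$$\|G\|_F\le2n\quad\text{and}\quad\|(I+Y)^{-1}G\|_F\ge\delta\ \text{ for every }Y\in\mathcal V. \tag{14}$$

*Proof:* Markov's inequality for $\exp(\|G\|_F^2/4)$ shows that $\|G\|_F>2n$ has probability at most $2^{nk/2}e^{-n^2}\le e^{-n^2/2}$.

Parametrize the span of $\mathcal Y$ linearly by $m+1$ variables. Put $T=(I+Y)^{-1}$ and $\eta=\delta/(2n^2)$. Consider the polynomials
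$$\det(I+Y)\,(T_{ab}-i\eta),\qquad1\le a,b\le n,\quad i\in\mathbb Z,\ |i|\le1/\eta .$$
They have degree at most $n$, and their number lies between $m+1$ and $600n^7$. Their signs therefore split $\mathcal V$ into at most $(14000\,n^8)^{m+1}$ classes. On $\mathcal V$ the entries of $T$ lie in $[-1,1]$, and within a class they vary by at most $\eta$. So $T$ varies by at most $\delta/(2n)$ in the Frobenius norm within a class.

Fix one member of each class. Its matrix $T$ has $j$ eigenvalues that are at least $1/2$. Thus $\|TG\|_F\le2\delta$ forces $jk$ independent standard normal variables into $[-4\delta,4\delta]$. This has probability at most $(4\delta)^{3(m+1)}$. Since $14000\,n^8(4\delta)^3<1/n$, all chosen members satisfy $\|TG\|_F>2\delta$ except with probability at most $n^{-m-1}$. Together with $\|G\|_F\le2n$, this gives (14). ∎

*Proof of Theorem 6.2:* (i) Write $G=(G_0,G_1)$. If Condition 6.1 holds, let $G_0$ be empty. Otherwise let $G_0$ have $k_*$ columns and satisfy the conclusion of Lemma 6.4. In both cases $G_1$ has $l\ge k_*$ columns.

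For $\mu>0$, $W\in\mathcal S_+$ and $(X,Y)\in\mathcal F\cap\Gamma(\mu G_0G_0^T+W)$, we have
$$V\in\mathcal A,\ XV=O\ \Longrightarrow\ V=O. \tag{15}$$
In the first case this is Condition 6.1. In the second, Lemma 3.1 (ii) gives $\mathrm{range}\,V\subset\ker X\subset\ker G_0^T$. So $VG_0=O$, and $V=O$.

By (15) and Lemma 3.2 (i), Lemma 6.5 applies with $W_0=\mu G_0G_0^T$, and it gives $c_l\ge2$ for each $\mu$. Consider the pairs $(\mu,W_1)\in(0,\infty)\times\mathcal W_l$ for which the weight $\mu(G_0G_0^T+W_1)$ has singular $Y$. They form a set of dimension at most $1+(d_l-2)$, so their projection to $\mathcal W_l$ has dimension less than $d_l$. On matrices of full column rank, the map $G_1\mapsto G_1G_1^T$ has fibers of constant dimension. Hence, for generic $G$, we have $Y\succ O$ at every $\mu$.

Regularity follows from Lemma 3.2 (ii) and (15), and the formula for $X$ follows from (4). Uniqueness, analyticity and convergence follow as in Section 4.1, with (7) providing boundedness.

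(ii) Constrain every entry of the leading $(k+1)\times(k+1)$ block of $X$, except $X_{12}=X_{21}$, to equal the corresponding entry of $I$. Minimize $2X_{12}+\sum_{i>k+1}X_{ii}$. Then $m=t_{k+1}-1$, and $\mathcal Y$ consists of the matrices $\mathrm{diag}(Y',I)$ with $Y'$ of order $k+1$ and $Y'_{12}=1$. Both the primal and the dual problem are strictly feasible.

The kernel of the leading block of a feasible $X$ is zero or is spanned by $u=e_1\pm e_2$. So $V\in\mathcal A$ and $XV=O$ imply that $V$ is a multiple of $uu^T$. Since $V_{12}=0$, we get $V=O$. This is Condition 6.1.

Suppose that $W=GG^T$ has $W_{12}>0$, which is an open condition. Its leading block $W'$ has rank at most $k$ and so is singular. Put $\mu=1/W_{12}$ and $Y=\mathrm{diag}(\mu W',I)\in\mathcal Y$. Then $\ker Y\subset\ker W$. Let $Q$ be the orthogonal projection onto $\ker Y$. The matrix $X=L_Y(\mu W)+Q$ has leading block $I$. Hence $(X,Y)$ solves (10), and $Y$ is singular. ∎

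*Proof of Theorem 6.3:* If $j=\lceil3(m+1)/k\rceil$ exceeds $n$, there is nothing to prove. Otherwise assume (14). Put $W=GG^T$, and let $(X,Y)$ solve (10).

First, $\dim\ker Y<j$. Otherwise $tY\in\mathcal V$ for all $t>0$. Since $\ker Y\subset\ker G^T$, we would have $(I+tY)^{-1}G\to O$ as $t\to\infty$, contrary to (14).

Let $t>0$ be the $j$th smallest eigenvalue of $Y$, and replace $(X,Y)$ by $(tX/\mu,\,Y/t)$. The assertion is unchanged. Now $X\circ Y=W$, $Y\in\mathcal V$, and fewer than $j$ eigenvalues of $Y$ are less than $1$. Choose an orthonormal basis in which $Y=\mathrm{diag}(y_1,\dots,y_n)$. Then $W_{ii}=y_iX_{ii}$, and (14) gives
$$\delta^2\le\sum_i\frac{y_iX_{ii}}{(1+y_i)^2}\le\frac n4\|X\| .$$

Let $\Lambda=2n^3/(\delta^2\epsilon)=2\cdot10^4n^9/\epsilon$. The subscripts $M$ and $H$ will denote restriction to the index sets $\{i:1\le y_i\le\Lambda\}$ and $\{i:y_i>\Lambda\}$. For the high block,
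$$\|X_H\|\le\mathrm{Tr}\,X_H\le\frac{\mathrm{Tr}\,W}{\Lambda}\le\frac{4n^2}{\Lambda}\le\frac\epsilon2\|X\| .$$

For the middle block we use the standard decay argument for Lyapunov equations [3, 17]. For $p>0$, let $C_p=(Y_M-pI)(Y_M+pI)^{-1}$. Since $X_M\circ Y_M=W_M$,
$$X_M-C_pX_MC_p=4p\,(Y_M+pI)^{-1}W_M(Y_M+pI)^{-1}, \tag{16}$$
and this matrix has rank at most $k$. Put $a=\lceil\log_4\Lambda\rceil$ and $b=\lceil\log_9(2/\epsilon)\rceil$. Let $C$ be the product of the matrices $C_p^{\,b}$ over $p=2\cdot4^i$, $0\le i<a$. By telescoping, $X_M-CX_MC$ has rank at most $kab$.

For $y\in[1,\Lambda]$, all the ratios $|y-p|/(y+p)$ are at most $1$, and one of them is at most $1/3$. Hence $\|C\|^2\le9^{-b}\le\epsilon/2$.

Consider the vectors $v$ with $v_i=0$ whenever $y_i<1$, and with $(X_M-CX_MC)v_M=0$. They form a subspace of codimension at most $j-1+kab$. Since $X\succeq O$, on this subspace
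$$v^TXv\le\Big(\sqrt{v_M^TX_Mv_M}+\sqrt{v_H^TX_Hv_H}\Big)^2\le\frac\epsilon2\|X\|\,\big(\|v_M\|+\|v_H\|\big)^2\le\epsilon\|X\|\,\|v\|^2 .$$
So at most $j-1+kab$ eigenvalues of $X$ exceed $\epsilon\|X\|$. Since $j-1<3(m+1)/k$, the theorem follows. ∎

## 7. Concluding Remarks.

The largest admissible region of [11] is the set of positive semidefinite pairs with $XY+YX\succ O$. When $k<n$, the trajectories of this paper lie entirely on its boundary. Nevertheless, for $k\ge2$ and a generic starting point, they do not meet the boundary of the cone at any $\theta>0$. The reason is Lemma 3.1: within $\Gamma(W)$, the pairs on the boundary of the cone have codimension at least $k$. If $X$ and $Y$ are restricted to be diagonal and $W$ is singular, every pair lies on that boundary.

The results have three limitations.

- Low rank forces ill-conditioning, as is familiar for Lyapunov equations [3, 17]. Applying (16) to a whole interior pair with $\mathrm{rank}(X\circ Y)=k$ gives $n\le k(1+\log_4\kappa(Y))(1+\log_9\kappa(X))$, where $\kappa$ is the condition number. For large $n$, an implementation would have to treat $X$ as a matrix of low numerical rank.
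- Theorems 2.3 and 5.1 give no bound on the final value of $\gamma$, and hence no iteration bound. We do not know whether the trajectories of Theorem 6.3 can be followed in polynomial time with $X$ kept in factored form.
- Theorem 6.2 leaves the rank $k_*-1$ undecided. We also do not know whether its factor $2$ is needed when Condition 6.1 fails.
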